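# A direct proof of the complexity and generality of learning answer set programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive Logic Programming; Answer Set Programming; computational complexity; distinguishability

## Abstract

Several frameworks are available for learning logic programs under the answer set semantics. Law, Russo and Broda compared six of them and proved that the most general, Context-dependent Learning from Ordered Answer Sets, has the same complexity as cautious induction. In this paper, we give a short proof of their result, covering both decision problems and all three measures of generality for all six frameworks. The upper bounds use answer sets directly as certificates, with no intermediate framework or meta-encoding. The lower bounds all come from one program with three rule schemas. The strict generality relations follow from five programs over a single atom. The only external results needed are the completeness of three standard problems on Boolean formulas.

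## 1. Introduction

In Inductive Logic Programming (ILP), a learner extends a background program with a *hypothesis* so as to account for a set of examples. In Answer Set Programming (ASP) a program may have many answer sets or none, and there is more than one sense in which it can account for an example. This has led to brave and cautious induction ($ILP_b$ and $ILP_c$) [2], induction of stable models ($ILP_{sm}$) [3], Learning from Answer Sets ($ILP_{LAS}$) [4], Learning from Ordered Answer Sets ($ILP_{LOAS}$) [5], and the context-dependent extension $ILP^{context}_{LOAS}$ [6].

The main result of Law, Russo and Broda [1] compares these frameworks in two ways. The first is the complexity of verifying a solution and of deciding whether one exists (Theorems 2 and 3 and Table 2 of [1]). The second is their ability to tell hypotheses apart (Theorems 4 and 6 and Corollary 9 of [1]). The complexity proof passes through a seventh framework with summing aggregates, and relies on complexity theorems for aggregate and disjunctive programs. The generality proof first characterises the pairs of hypotheses that each framework distinguishes, and then lifts the comparison to sets of hypotheses through a theory of closure.

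We prove the same statements, as Theorems 1 and 2 below, without these steps. Every example can be expressed by requiring or forbidding *witnesses*, where a witness is one answer set or a pair of them. Witnesses can be checked in polynomial time, which gives the upper bounds. Generality is settled by listing the witnesses of a few very small programs.

Sections 2 and 3 fix the definitions. Sections 4 and 5 treat complexity and generality, respectively. Section 6 compares the argument with earlier work and identifies the ideas taken from it.

## 2. Background

### 2.1. Answer Set Programming

We use the language and semantics of [1]. A *body* is a list of atoms and negated atoms `not a`. A *program* is a finite set of rules of four kinds:

- normal rules `h :- body`;
- hard constraints `:- body`;
- choice rules `l{h1,...,hk}u :- body`, with integer bounds $l$ and $u$;
- weak constraints `:~ body.[w@l,t1,...,tk]`, with weight $w$ and level $l$.

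Each variable of a rule must occur in a positive body literal, and a rule with variables stands for its ground instances.

An *interpretation* $I$ is a set of ground atoms. It never contains the reserved symbol $\bot$. The *reduct* $P^I$ of a ground program $P$ is formed as follows.

1. Discard the weak constraints, and every rule containing `not a` for some $a\in I$. Delete the remaining negated atoms.
2. Give the head $\bot$ to each hard constraint, and to each choice rule for which $l\le |I\cap\{h_1,\dots,h_k\}|\le u$ fails.
3. Replace every other choice rule by one rule with the same body and head $h_i$, for each $h_i\in I$.

The reduct is a definite program, and $I$ is an *answer set* of $P$ if it equals the least model of $P^I$. We write $AS(P)$ for the set of answer sets.

Weak constraints are used to compare interpretations. Collect the set of tuples $(w,l,t_1,\dots,t_k)$ of those ground weak constraints of $P$ whose bodies hold in $I$. The *score* of $I$ at level $l$ is the sum of the weights of the collected tuples with that level. For $op\in\{<,>,\le,\ge,=,\ne\}$, we write $I\ op_P\ J$ if the scores of $I$ and $J$ stand in the relation $op$ when compared lexicographically, highest level first. This is the relation recorded by $ord$ in [1]. Each operator has a complement $\overline{op}$, which holds exactly when $op$ fails. The complementary pairs are $(<,\ge)$, $(>,\le)$ and $(=,\ne)$.

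### 2.2. Complexity theory

A language is in $DP$ if it has the form $L_1\setminus L_2$ with $L_1,L_2\in NP$, and $\Sigma_2^P=NP^{NP}$. We use three classical facts. All formulas are in conjunctive normal form (CNF), and completeness is under polynomial many-one reductions.

- **(C1)** Deciding whether $\varphi$ is satisfiable is $NP$-complete [7].
- **(C2)** Given $\varphi$ and $\psi$ over disjoint variables, deciding whether $\varphi$ is satisfiable and $\psi$ is unsatisfiable is $DP$-complete [8].
- **(C3)** Given $\psi$ over disjoint sets of variables $X$ and $Y$, deciding whether $\exists X\forall Y\,\neg\psi$ is true is $\Sigma_2^P$-complete [9,10].

## 3. Learning frameworks

### 3.1. Notation and terminology

A *task* is a tuple $\langle B,S_M,E\rangle$, consisting of a program $B$ (the background knowledge), a set of rules $S_M$ (the hypothesis space) and examples $E$.

A *partial interpretation* is a pair $e=\langle e^{inc},e^{exc}\rangle$ of sets of ground atoms. An interpretation *extends* $e$ if it contains $e^{inc}$ and is disjoint from $e^{exc}$. A *context-dependent partial interpretation* (CDPI) is a pair $\langle e,C\rangle$, where the *context* $C$ is a program without weak constraints. We identify $e$ with $\langle e,\emptyset\rangle$. An *ordering example* is a triple $\langle x_1,x_2,op\rangle$, where $x_1$ and $x_2$ are CDPIs.

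**Definition 1.** Fix a program $P$. A *witness* for a CDPI $\langle e,C\rangle$ is an answer set of $P\cup C$ that extends $e$. A *witness* for an ordering example $\langle x_1,x_2,op\rangle$ is a pair $\langle A_1,A_2\rangle$ such that each $A_i$ is a witness for $x_i$ and $A_1\ op_P\ A_2$.

### 3.2. Framework definitions

The next definition restates the six frameworks of [1] in these terms.

**Definition 2.** Let $H\subseteq S_M$, and take witnesses with respect to $P=B\cup H$. In each framework, $H$ is a *solution* of $\langle B,S_M,E\rangle$ exactly when the stated condition holds.

- $ILP_b$: $E=\langle E^+,E^-\rangle$ is a pair of sets of ground atoms. Some answer set of $P$ extends $E$.
- $ILP_c$: $E$ is as for $ILP_b$. There is an answer set of $P$, and every answer set of $P$ extends $E$.
- $ILP_{sm}$: $E$ is a set of partial interpretations. Each of them has a witness.
- $ILP_{LAS}$: $E=\langle E^+,E^-\rangle$ is a pair of sets of partial interpretations, the positive and negative examples. Every member of $E^+$ has a witness, and no member of $E^-$ has one.
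- $ILP^{context}_{LOAS}$: $E=\langle E^+,E^-,O^b,O^c\rangle$, where $E^+$ and $E^-$ are sets of CDPIs, and $O^b$ and $O^c$ are sets of ordering examples over $E^+$, the brave and cautious orderings. Every member of $E^+\cup O^b$ has a witness, and no member of $E^-$ has one. For each $\langle x_1,x_2,op\rangle\in O^c$, all witnesses $A_1$ for $x_1$ and $A_2$ for $x_2$ satisfy $A_1\ op_P\ A_2$.
- $ILP_{LOAS}$: as for $ILP^{context}_{LOAS}$, with all contexts empty.

We write $\mathcal F_1\to\mathcal F_2$ if the examples of any $\mathcal F_1$ task can be rewritten in polynomial time to give an $\mathcal F_2$ task with the same $B$, the same $S_M$ and the same solutions.

**Proposition 1.** $ILP_b\to ILP_{sm}\to ILP_{LAS}\to ILP_{LOAS}\to ILP^{context}_{LOAS}$, *and* $ILP_c\to ILP_{LAS}$.

**Proof.** Each framework in the first chain is a special case of the next: take, respectively, a single example, no negative examples, no orderings, and empty contexts.

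For a cautious task, use the single positive example $\langle\emptyset,\emptyset\rangle$, which says that an answer set exists. Use the negative examples $\langle\emptyset,\{a\}\rangle$ for $a\in E^+$ and $\langle\{a\},\emptyset\rangle$ for $a\in E^-$. These say that no answer set omits an atom of $E^+$ or contains an atom of $E^-$. □

## 4. Complexity

We consider two decision problems. *Verification* asks whether a given $H$ is a solution of a given task, and *satisfiability* asks whether a given task has a solution. As in [1], tasks in this section are propositional: $B$, $S_M$ and the examples, including their contexts, are finite, ground and given explicitly. Integers may be written in binary. Table 1 lists the results. The two propositions of this section are proved in Appendix A.

**Table 1.** Complexity of the six frameworks.

| Framework | Verification | Satisfiability |
|---|---|---|
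| $ILP_b$, $ILP_{sm}$ | $NP$-complete | $NP$-complete |
| $ILP_c$, $ILP_{LAS}$, $ILP_{LOAS}$, $ILP^{context}_{LOAS}$ | $DP$-complete | $\Sigma_2^P$-complete |

### 4.1. Upper bounds

Positive examples and brave orderings require a witness, which is an $NP$ condition. Negative examples and cautious orderings forbid one, which is a co-$NP$ condition.

**Proposition 2.** *For $ILP^{context}_{LOAS}$, verification is in $DP$ and satisfiability is in $\Sigma_2^P$. For tasks with $E^-=O^c=\emptyset$, both problems are in $NP$.*

### 4.2. One program for all lower bounds

Let $X$, $Y$ and $Z$ be disjoint sets of atoms, and let $g$ be a further atom. Let $\varphi$ be a CNF formula over $Z$, and $\psi$ one over $X\cup Y$. For a clause $c=a_1\vee\dots\vee a_m\vee\neg b_1\vee\dots\vee\neg b_n$, write $\bar c$ for the body $b_1,\dots,b_n,\mathtt{not}\ a_1,\dots,\mathtt{not}\ a_m$, which says that $c$ is false. Define

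$$
B_{\varphi,\psi}=\{\,0\{v\}1.\mid v\in Y\cup Z\,\}\ \cup\ \{\,\texttt{:-}\ \bar c.\mid c\in\varphi\,\}\ \cup\ \{\,g\ \texttt{:-}\ \bar c.\mid c\in\psi\,\}.
$$

We regard a subset $H\subseteq X$ both as a set of facts and as the assignment to $X$ that makes exactly those atoms true. Substituting this assignment in $\psi$ gives a formula $\psi[H]$ over $Y$.

**Proposition 3.** *Let $H\subseteq X$. The program $B_{\varphi,\psi}\cup H$ has an answer set if and only if $\varphi$ is satisfiable. When it does, all its answer sets contain $g$ if and only if $\psi[H]$ is unsatisfiable.*

### 4.3. Complexity of each framework

**Theorem 1.** *Verification and satisfiability for the six frameworks have the complexities shown in Table 1.*

**Proof.** Membership follows from Propositions 1 and 2, since $ILP_b$ and $ILP_{sm}$ tasks translate to tasks with $E^-=O^c=\emptyset$. By Proposition 1, it suffices to prove hardness for $ILP_b$ and $ILP_c$.

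For $ILP_b$, take $X=Y=\emptyset$ and let $\psi$ have no clauses. The only hypothesis of the task $\langle B_{\varphi,\psi},\emptyset,\langle\emptyset,\emptyset\rangle\rangle$ is $\emptyset$. By Proposition 3, it is a solution exactly when $\varphi$ is satisfiable. Both problems are therefore $NP$-hard by (C1).

For $ILP_c$, consider the task $\langle B_{\varphi,\psi},X,\langle\{g\},\emptyset\rangle\rangle$. By Proposition 3, for every $H\subseteq X$,

$$
H\text{ is a solution}\iff\varphi\text{ is satisfiable and }\psi[H]\text{ is unsatisfiable}.
$$

When $X=\emptyset$, verifying $H=\emptyset$ is problem (C2), so verification is $DP$-hard. When $\varphi$ has no clauses, a solution exists exactly when $\exists X\forall Y\,\neg\psi$ is true, so satisfiability is $\Sigma_2^P$-hard by (C3). All these tasks can be written down in polynomial time. □

## 5. Generality

In this section, following [1], programs may contain variables and the hypothesis space is unrestricted. Frameworks are compared by which hypotheses their examples can accept while rejecting others.

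### 5.1. Distinguishability

**Definition 3.** The *many-to-many-distinguishability class* $\mathcal D^m_m(\mathcal F)$ consists of the triples $\langle B,S_1,S_2\rangle$, with $S_1$ and $S_2$ sets of hypotheses, such that some $\mathcal F$ task with background knowledge $B$ has every member of $S_1$, and no member of $S_2$, as a solution.

The *one-to-many* class $\mathcal D^1_m(\mathcal F)$ consists of those triples of $\mathcal D^m_m(\mathcal F)$ in which $S_1$ is a singleton and $S_2$ is finite. The *one-to-one* class $\mathcal D^1_1(\mathcal F)$ consists of those in which both are singletons.

These are the classes of [1], once a hypothesis is identified with its singleton. To separate them we use one atom $p$, the partial interpretations $e_0=\langle\emptyset,\{p\}\rangle$ and $e_1=\langle\{p\},\emptyset\rangle$, and five programs:

- $H_0=\emptyset$ and $H_n=\{\texttt{:- p.}\}$, each with the single answer set $\emptyset$;
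- $H_1=\{\texttt{p.}\}$, with the single answer set $\{p\}$;
- $H_{01}=\{0\{\mathtt p\}1.\}$ and $H_w=H_{01}\cup\{{:}{\sim}\ \mathtt p.[1@1]\}$, each with the two answer sets $\emptyset$ and $\{p\}$.

**Table 2.** Five separations, all with empty background knowledge.

| Row | $S_1$ | $S_2$ | $\mathcal F_1$ | $\mathcal F_2$ | Examples of the $\mathcal F_2$ task |
|---|---|---|---|---|---|
| 1 | $\{H_{01}\}$ | $\{H_0,H_1\}$ | $ILP_b$ | $ILP_{sm}$ | $e_0$ and $e_1$ |
| 2 | $\{H_0\}$ | $\{H_{01}\}$ | $ILP_{sm}$ | $ILP_{LAS}$ | negative $e_1$ |
| 3 | $\{H_{01}\}$ | $\{H_0\}$ | $ILP_c$ | $ILP_{LAS}$ | positive $e_1$ |
| 4 | $\{H_w\}$ | $\{H_{01}\}$ | $ILP_{LAS}$ | $ILP_{LOAS}$ | positive $e_0,e_1$; brave ordering $\langle e_0,e_1,<\rangle$ |
| 5 | $\{H_0\}$ | $\{H_n\}$ | $ILP_{LOAS}$ | $ILP^{context}_{LOAS}$ | positive $\langle e_1,\{\texttt{p.}\}\rangle$ |

**Proposition 4.** *In each row of Table 2, $\langle\emptyset,S_1,S_2\rangle$ belongs to $\mathcal D^m_m(\mathcal F_2)$ but not to $\mathcal D^m_m(\mathcal F_1)$.*

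**Proof.** We first check that the listed examples accept $S_1$ and reject $S_2$. In rows 1–3 this is immediate from the answer sets above. In row 4, $\emptyset$ has a lower score than $\{p\}$ under $H_w$, but the two tie under $H_{01}$. In row 5, $H_0\cup\{\texttt{p.}\}$ has the answer set $\{p\}$, while $H_n\cup\{\texttt{p.}\}$ has none.

Now take any $\mathcal F_1$ task with empty background knowledge that accepts the member of $S_1$. We show that it also accepts a member of $S_2$.

1. Either $\emptyset$ or $\{p\}$ extends $\langle E^+,E^-\rangle$. Accordingly, $H_0$ or $H_1$ is a solution.
2. Since $AS(H_0)\subseteq AS(H_{01})$, every witness under $H_0$ is a witness under $H_{01}$.
3. Every answer set of $H_{01}$ extends $\langle E^+,E^-\rangle$. In particular $\emptyset$ does, and it is the unique answer set of $H_0$.
4. The $ILP_{LAS}$ condition depends only on the answer sets, and $AS(H_w)=AS(H_{01})$.
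5. The $ILP_{LOAS}$ condition depends only on the answer sets and their scores. The programs $H_0$ and $H_n$ have the same answer sets, and neither has a weak constraint. □

### 5.2. The three generality orderings

**Theorem 2.** *For each $\mathcal D\in\{\mathcal D^1_1,\mathcal D^1_m,\mathcal D^m_m\}$:*

1. $\mathcal D(ILP_b)\subseteq\mathcal D(ILP_{sm})\subsetneq\mathcal D(ILP_{LAS})\subsetneq\mathcal D(ILP_{LOAS})\subsetneq\mathcal D(ILP^{context}_{LOAS})$;
2. $\mathcal D(ILP_c)\subsetneq\mathcal D(ILP_{LAS})$.

*The inclusion $\mathcal D(ILP_b)\subseteq\mathcal D(ILP_{sm})$ is an equality for $\mathcal D^1_1$, and is strict for $\mathcal D^1_m$ and $\mathcal D^m_m$.*

**Proof.** The translations of Proposition 1 preserve the background knowledge and the solutions, which gives every inclusion.

Strictness follows from Proposition 4. In rows 2–5 both sets are singletons, so these rows apply to all three measures. Row 1 applies to $\mathcal D^1_m$ and $\mathcal D^m_m$.

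Finally, suppose an $ILP_{sm}$ task with background knowledge $B$ accepts $H$ and rejects $H'$. One of its examples $\langle e^{inc},e^{exc}\rangle$ then has a witness under $B\cup H$ and none under $B\cup H'$. The brave task with the same $B$, $E^+=e^{inc}$ and $E^-=e^{exc}$ also accepts $H$ and rejects $H'$. Hence $\mathcal D^1_1(ILP_{sm})\subseteq\mathcal D^1_1(ILP_b)$. □

## 6. Related work

The statements of Theorems 1 and 2 are due to Law, Russo and Broda [1]. They had earlier established $\Sigma_2^P$-completeness of satisfiability for $ILP_{LAS}$ and $ILP_{LOAS}$ [5] and for $ILP^{context}_{LOAS}$ [6], with strict orderings only. Their later treatment of noisy examples [11] obtains its bounds by reductions to and from $ILP^{context}_{LOAS}$, and so builds on the result proved here. Law's thesis [12] also covers complexity and generality. The detailed comparison below is with the proofs in [1] only.

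### 6.1. Comparison with the original proof

For the upper bounds, [1] first removes contexts using a translation from [6]. It then simulates ordering examples with two copies of the program and an encoding of dominance by summing aggregates. The analysis uses the splitting set theorem [13] and the complexity of aggregate stratified programs [14]. A separate copying construction reduces $ILP_{sm}$ to $ILP_b$. Proposition 2 replaces all of this, because a polynomial-time verifier can compare two scores without the comparison being expressed in ASP.

For the lower bounds, [1] uses separate constructions for $NP$, $DP$ and $\Sigma_2^P$. The last simulates the minimality check for disjunctive programs and appeals to the hardness theorem of Eiter and Gottlob [15]. Here all three bounds are instances of Proposition 3, which starts from Boolean formulas.

For generality, [1] characterises the six one-to-one classes, develops closure properties to reach the one-to-many classes, and relates many-to-many generality to strong reductions. Those auxiliary results are of independent interest, and we do not reprove them. The orderings do not need them, since one separating triple serves every measure that admits its shape.

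### 6.2. Ideas taken from earlier work

The division into required and forbidden witnesses corresponds to the positive and violating hypotheses of the ILASP algorithms [4,5], and to the coverage test in [6]. An $NP$/co-$NP$ split, followed by guessing the hypothesis, is used in Propositions 5 and 7 of [1] for the framework with aggregates. We apply it directly to the original tasks.

The translations in our Proposition 1 are those of Proposition 9 of [1], and the last paragraph of the proof of Theorem 2 follows its Proposition 14. Rows 1, 2, 4 and 5 of Table 2 are one-atom variants of Example 12 of [1] and of the examples in the proof of its Theorem 4.

Guessing an assignment and testing clauses with rules is a standard ASP technique; see, for example, [15]. Cautious induction with a hypothesis space of facts is essentially cautious abduction under the stable model semantics, whose complexity was studied by Eiter, Gottlob and Leone [16]. Letting the hypotheses represent existentially quantified variables is the usual device in that literature, and $B_{\varphi,\psi}$ is an adaptation of it.

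## 7. Conclusion

We have derived the complexity classification and the three generality orderings of [1] from the definitions and three classical complete problems. The proof also explains why the added generality costs nothing in complexity. Contexts and orderings let an example observe more about a hypothesis, but its witnesses remain short and easy to check. Among these frameworks, the step to $DP$ and $\Sigma_2^P$ occurs when a task can both require and forbid a witness, and cautious induction can already do both.

## Appendix A. Proofs

### A.1. Proof of Proposition 2

A candidate witness consists of one or two sets of atoms occurring in the input, so it has polynomial size. It can also be checked in polynomial time. To test whether $A\in AS(B\cup H\cup C)$, form the reduct, compute its least model by forward chaining, and compare the result with $A$. Whether $A$ extends $e$ is checked by inspection. To test $A_1\ op_{B\cup H}\ A_2$, list the distinct weak constraint tuples collected by each set, add their weights at each level occurring in $B\cup H$, and compare the sums.

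A cautious ordering $\langle x_1,x_2,op\rangle$ fails exactly when $\langle x_1,x_2,\overline{op}\rangle$ has a witness. Let $\overline{O^c}$ be the set of these complemented orderings. For a task $T$ and a hypothesis $H$, with witnesses taken under $B\cup H$, define

$$
\begin{aligned}
L^+&=\{\langle T,H\rangle\mid H\subseteq S_M\text{ and every member of }E^+\cup O^b\text{ has a witness}\},\\
L^-&=\{\langle T,H\rangle\mid\text{some member of }E^-\cup\overline{O^c}\text{ has a witness}\}.
\end{aligned}
$$

Both languages are in $NP$. For $L^+$, guess one witness for each example. For $L^-$, guess one example and a witness for it.

By Definition 2, $H$ is a solution of $T$ exactly when $\langle T,H\rangle\in L^+\setminus L^-$, so verification is in $DP$. Satisfiability is decided by guessing $H\subseteq S_M$ and making two queries to an $NP$ oracle, so it is in $\Sigma_2^P$.

If $E^-=O^c=\emptyset$, verification is just membership in $L^+$, and satisfiability is decided by guessing $H$ together with the witnesses. Both problems are then in $NP$. □

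### A.2. Proof of Proposition 3

Put $V=X\cup Y\cup Z$. Every answer set is contained in $V\cup\{g\}$, so let $I\subseteq V\cup\{g\}$, and let $M$ be the least model of $(B_{\varphi,\psi}\cup H)^I$. The only rules of this reduct with heads in $V$ are the facts in $H$ and in $I\cap(Y\cup Z)$. Hence $M$ and $I$ agree on $V$ exactly when $I\cap X=H$.

Suppose they do agree on $V$. Then a rule with body $\bar c$ survives in the reduct, and has its remaining body true in $M$, exactly when $I$ falsifies $c$. Thus $\bot\in M$ if and only if $I\not\models\varphi$, and $g\in M$ if and only if $I\not\models\psi$. It follows that $I$ is an answer set exactly when

$$
I\cap X=H,\qquad I\models\varphi,\qquad\text{and}\qquad (g\in I\iff I\not\models\psi).
$$

So there is one answer set for each pair consisting of a model of $\varphi$ over $Z$ and an arbitrary assignment to $Y$. It contains $g$ exactly when that assignment falsifies $\psi[H]$. An answer set therefore exists if and only if $\varphi$ is satisfiable. In that case every assignment to $Y$ occurs, so all answer sets contain $g$ if and only if $\psi[H]$ is unsatisfiable. □

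## References

[1] M. Law, A. Russo, K. Broda, The complexity and generality of learning answer set programs, Artif. Intell. 259 (2018) 110–146.

[2] C. Sakama, K. Inoue, Brave induction: a logical framework for learning from incomplete information, Mach. Learn. 76 (1) (2009) 3–35.

[3] R.P. Otero, Induction of stable models, in: Inductive Logic Programming, Springer, 2001, pp. 193–205.

[4] M. Law, A. Russo, K. Broda, Inductive learning of answer set programs, in: Logics in Artificial Intelligence (JELIA 2014), Springer, 2014.

[5] M. Law, A. Russo, K. Broda, Learning weak constraints in answer set programming, Theory Pract. Log. Program. 15 (4–5) (2015) 511–525.

[6] M. Law, A. Russo, K. Broda, Iterative learning of answer set programs from context dependent examples, Theory Pract. Log. Program. 16 (5–6) (2016) 834–848.

[7] S.A. Cook, The complexity of theorem-proving procedures, in: STOC, 1971, pp. 151–158.

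[8] C.H. Papadimitriou, M. Yannakakis, The complexity of facets (and some facets of complexity), J. Comput. Syst. Sci. 28 (2) (1984) 244–259.

[9] L.J. Stockmeyer, The polynomial-time hierarchy, Theor. Comput. Sci. 3 (1) (1976) 1–22.

[10] C. Wrathall, Complete sets and the polynomial-time hierarchy, Theor. Comput. Sci. 3 (1) (1976) 23–33.

[11] M. Law, A. Russo, K. Broda, Inductive learning of answer set programs from noisy examples, arXiv:1808.08441, 2018.

[12] M. Law, Inductive Learning of Answer Set Programs, Ph.D. thesis, Imperial College London, 2018.

[13] V. Lifschitz, H. Turner, Splitting a logic program, in: ICLP, 1994, pp. 23–37.

[14] W. Faber, G. Pfeifer, N. Leone, Semantics and complexity of recursive aggregates in answer set programming, Artif. Intell. 175 (1) (2011) 278–298.

[15] T. Eiter, G. Gottlob, On the computational cost of disjunctive logic programming: propositional case, Ann. Math. Artif. Intell. 15 (3–4) (1995) 289–323.

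[16] T. Eiter, G. Gottlob, N. Leone, Abduction from logic programs: semantics and complexity, Theor. Comput. Sci. 189 (1–2) (1997) 129–177.
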